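\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ELS}{\mathcal{E}_{\rm LS}}
\newcommand{\ESVD}{\mathcal{E}_{\rm SVD}}

\title{Oblivious Subspace Injection Gives Linear Error for Least Squares\\ and Quadratic Error for Randomized SVD}
\author{Claude}
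\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oblivious subspace injection (OSI) is an isotropic sketch that, on any fixed low-dimensional subspace, is unlikely to shrink any vector by much. In 2026, Townsend and Wang showed that an OSI need not give the relative-error guarantees of a subspace embedding, and they recovered weaker guarantees by assuming injectivity on enlarged subspaces. We determine the worst-case relative error of an OSI for sketch-and-solve least squares and for the randomized SVD. Our upper and lower bounds agree up to absolute constants whenever the distortion is small compared with the allowed failure probability, and their constants agree in natural high-dimensional limits. No enlarged subspace is needed, and the two algorithms behave differently. An OSI of the problem's own dimension, with injectivity $1-\eps$ and failure parameter $O(\eps)$, gives the factor $1+O(\eps)$ for least squares and $1+O(\eps^2)$ for the randomized SVD, with constant probability. Both exponents are optimal. An OSI with constant injectivity and subspace dimension of order $r/\eps$ gives the factor $1+\eps$ for the randomized SVD with target rank $r$, whereas no subspace dimension achieves this for least squares.
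\end{abstract}

\section{Introduction}

Many algorithms in numerical linear algebra begin by multiplying the data by a random matrix $\Omega\in\R^{n\times k}$ and then work with the smaller product~\cite{HMT,Woodruff}. We study two of them. For $A\in\R^{n\times d}$ of full column rank and $b\in\R^n$, sketch-and-solve replaces the least-squares solution $x_\star=A^+b$ by
\[
\widetilde x=(\Omega^\top A)^+\Omega^\top b .
\]
For a matrix $A$ with $n$ columns and a target rank $r\le n$, the randomized SVD replaces a best rank-$r$ approximation $A_r$ by
\[
\widetilde A=(A\Omega)(A\Omega)^+A .
\]
We measure accuracy by the \emph{excess} $X$, the least $x\ge0$ for which
\[
\norm{A\widetilde x-b}^2\le(1+x)\norm{Ax_\star-b}^2,
\qquad\text{respectively}\qquad
\norm{A-\widetilde A}_F^2\le(1+x)\norm{A-A_r}_F^2 .
\]
We set $X=\infty$ if there is no such $x$. Unmarked norms are Euclidean or spectral.

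The traditional analyses, going back to Sarl\'os~\cite{Sarlos}, assume that $\Omega$ neither shrinks nor stretches the vectors in a fixed subspace. Cama\~no, Epperly, Meyer, and Tropp~\cite{CEMT} replaced the bound on stretching by a condition on the mean. We use their notion with the parameters of~\cite{TW}.

\begin{definition}
Let $1\le s\le n$, $\alpha\in(0,1]$, and $\rho\in[0,1)$. We call $\Omega$ an \emph{$(s,\alpha,\rho)$-OSI} if $\E[\Omega\Omega^\top]=I_n$ and each fixed subspace $W\subseteq\R^n$ of dimension at most $s$ satisfies
\[
\Prob\{\norm{\Omega^\top v}^2\ge\alpha\norm v^2\text{ for all }v\in W\}\ge1-\rho .
\]
\end{definition}

For $s=d$, respectively $s=r$, and $\rho=1/20$, it is proved in~\cite{CEMT} that $X=O(1/\alpha)$ with constant probability; see also the survey~\cite{EKN}. Such results matter because an OSI can be sparser than a two-sided embedding of the same size~\cite{SparseStack}. Problems~5.1 and~5.2 of~\cite{Simons} ask whether $X$ is small when $\alpha$ is close to one.

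The closest work, and the strongest we know on this question, is that of Townsend and Wang~\cite{TW}. Their two-dimensional counterexamples give a constant excess for least squares with probability $\rho$, or with probability at most $(1-\alpha)/2$ when $\rho=0$, and a constant excess for the randomized SVD when $\rho=1/2$. To state their positive results, allow a total failure probability $\rho+\eta$, where $0<\eta<1-\rho$, and put
\begin{equation}\label{eq:params}
\kappa=\frac{1-\alpha+\alpha\rho}{\alpha},\qquad z=\frac{\kappa}{\eta}.
\end{equation}
We exclude the trivial case $\kappa=0$. For least squares they prove $X\le z/4$ when $s\ge d+1$. For the randomized SVD they prove the same bound when $s\ge r+1$, but with $\rho$ multiplied by $\operatorname{rank}(A)-r$ in both the error and the failure probability~\cite[Proposition~3.3 and Corollary~4.3]{TW}. After their Theorem~3.2, they note that the example there excludes neither a relative-error guarantee with constant success probability nor one with failure probability $O(1-\alpha)$.

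In this paper we find the worst case. Let $\ELS$ be the least $x\in[0,\infty]$ such that
\[
\Prob\{X>x\}\le\rho+\eta
\]
for all $n$ and $k$, all $(s,\alpha,\rho)$-OSIs, and all least-squares problems with $d$ unknowns. Define $\ESVD$ in the same way for target rank $r$. The answer involves the effective dimension
\[
s_*=s+\log(\eta/\rho),
\]
which is infinite if $\rho=0$. We use $s_*$ only when $z\le1$. Then $\rho\le\kappa\le\eta$, and so $s_*\ge s$.

Our main results are Corollaries~\ref{cor:ls} and~\ref{cor:svd}. For $\eta\le1/4$ and an absolute constant $c>0$, they give
\begin{align}
\ELS&\asymp\min\{z,\,dz^2\} &&\text{if } z\le c\min\{1,s_*/d\},\label{eq:main-ls}\\
\ESVD&\asymp\frac{r}{s_*}\,z^2 &&\text{if } z\le c\min\{1,s_*/r\},\label{eq:main-svd}
\end{align}
where $\asymp$ hides only absolute constants. Every $s\ge1$ is allowed, including values below $d$ or $r$. The restriction involving $s_*$ is necessary up to a constant: $\ELS=\infty$ if $40s_*/d\le z\le1/2$, and likewise for $\ESVD$. For fixed $\alpha$, $\rho>0$, and $\eta$, with no smallness assumption, we also obtain the exact limits
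\begin{align}
\ELS&\longrightarrow\frac{z}{4(1-\beta_0z)_+} &&\text{as } s,d\to\infty\text{ with }(d/s-1)_+\to\beta_0<\infty,\label{eq:lim-ls}\\
\frac sr\,\ESVD&\longrightarrow\frac{z^2}{1+z} &&\text{as } s/r\to\infty.\label{eq:lim-svd}
\end{align}
Here $t_+=\max\{t,0\}$, and a zero denominator means an infinite limit.

To compare with~\cite{TW}, take $\alpha=1-\eps$, $\rho=\eps$, and $s=d$ or $s=r$. With any fixed success probability, the excess is $O(\eps)$ for least squares and $O(\eps^2)$ for the randomized SVD. This removes the extra dimension from both of their guarantees. For the randomized SVD it also removes the factor $\operatorname{rank}(A)-r$ and squares the rate. On the other hand, for every constant $C$, the worst excess at failure probability $C\eps$ stays bounded away from zero as $\eps\to0$. So the first possibility left open in~\cite{TW} occurs and the second does not.

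Section~\ref{sec:ridge} shows that an OSI satisfies a regularized lower bound on subspaces of any dimension. Section~\ref{sec:ls} treats least squares, and Section~\ref{sec:svd} treats the randomized SVD and includes a spectral-norm bound. Each of these two sections gives counterexamples first and the matching guarantees afterwards.

\section{OSI implies a regularized injection}\label{sec:ridge}

Throughout, $\Omega$ is an $(s,\alpha,\rho)$-OSI and
\[
H=\alpha^{-1}\Omega\Omega^\top-I_n .
\]
Injectivity on $W$ says that the quadratic form of $H$ is nonnegative on $W$. For each fixed $v$,
\begin{equation}\label{eq:pos}
\E(v^\top Hv)_+\le\kappa\norm v^2,\qquad \E|v^\top Hv|\le2\kappa\norm v^2 .
\end{equation}
Indeed, the event $E=\{v^\top Hv\ge0\}$ has probability at least $1-\rho$, so $\E[v^\top Hv\,\one_E]\le(\alpha^{-1}-1+\rho)\norm v^2=\kappa\norm v^2$. This computation is from~\cite{TW}. The second bound follows because $\E[v^\top Hv]\ge0$.

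The arguments in~\cite{TW} apply injectivity to subspaces determined by the input. We apply it also to a random subspace drawn independently of $\Omega$. The idea that a random compression detects a negative eigenvalue is used by Needell, Swartworth, and Woodruff to test positive semidefiniteness~\cite{NSW}. We need a version expressed through the positive part in~\eqref{eq:pos}, with a sharp constant.

For a fixed subspace $U\subseteq\R^n$ and a fixed $T\in\R^{n\times m}$, let $\Delta(U,T)$ be the least $\delta\ge0$ such that
\begin{equation}\label{eq:Delta}
(u+Tw)^\top H(u+Tw)\ge-\delta\norm w^2\qquad\text{for all }u\in U,\ w\in\R^m .
\end{equation}
Set $\Delta(U,T)=\infty$ if there is none, and write $\Delta(T)=\Delta(\{0\},T)$. Events below may involve auxiliary randomness independent of $\Omega$, and $0\cdot\infty=0$.

\begin{proposition}\label{prop:ridge}
Let $\ell\ge1$ be an integer with $\ell+\dim U\le s$. Put $\vartheta=(m-\ell)/(m-1)$ if $m>\ell$, and $\vartheta=0$ otherwise. Suppose that either
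\begin{enumerate}[label=(\alph*)]
\item $\ell\ge4$, $L=\ell-3$, and $\rho'=\rho$; or
\item $L>0$ and $\rho'=\rho/\Prob\{\chi^2_\ell\ge L+1\}$.
\end{enumerate}
Then there is an event $F$ with
\[
\Prob(F)\ge1-\rho',\qquad \E[\Delta(U,T)\one_F]\le\frac{\vartheta\kappa\norm T_F^2}{L}.
\]
\end{proposition}

\begin{proof}
Write $\Delta=\Delta(U,T)$. If $m\le\ell$, take for $F$ the event of injectivity on $U+\range(T)$, on which $\Delta=0$. Assume now that $m>\ell$. Let $W$ be a uniformly random $\ell$-dimensional subspace of $\R^m$ and let $\gamma\sim N(0,I_m)$, both independent of $\Omega$. Define
\[
q=\Prob\{H\succeq0\text{ on }U+TW\mid\Omega\},\qquad
\varphi=\E[(\gamma^\top T^\top HT\gamma)_+\mid\Omega].
\]
By Fubini's theorem and~\eqref{eq:pos}, $\E q\ge1-\rho$ and $\E\varphi\le\kappa\norm T_F^2$.

Fix a realization of $\Omega$ with $q>0$. Then $H\succeq0$ on $U$. If $u\in U$ has $u^\top Hu=0$, nonnegativity on $U+TW$ forces $T^\top Hu\perp W$. This has probability zero unless $T^\top Hu=0$, so $T^\top Hu=0$ for every such $u$. Hence the generalized Schur complement exists: there is a symmetric matrix $G\preceq T^\top HT$ with
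\[
w^\top Gw=\min_{u\in U}\,(u+Tw)^\top H(u+Tw).
\]
We have $\Delta=(-\lambda_{\min}(G))_+$, and $q$ is the probability that $G\succeq0$ on $W$.

Suppose that $\Delta>0$, and take a unit vector $e$ with $Ge=-\Delta e$. With $P_W$ the orthogonal projector onto $W$, write
\[
P_We/\norm{P_We}^2=e+v,\qquad v\perp e .
\]
If $G\succeq0$ on $W$, then $\Delta\le v^\top Gv$, since the cross term vanishes. The law of $v$ is orthogonally invariant in $e^\perp$. Also, $\norm v^2=\norm{P_We}^{-2}-1$ is distributed as a ratio $\chi^2_{m-\ell}/\chi^2_\ell$ of independent variables. Thus $v$ has the law of $\sqrt{B/\xi}\,\gamma_\perp$, for independent
\[
\gamma_\perp\sim N(0,I_m-ee^\top),\qquad \xi\sim\chi^2_\ell,\qquad
B\sim\operatorname{Beta}\Bigl(\frac{m-\ell}2,\frac{\ell-1}2\Bigr),
\]
where $B=1$ if $\ell=1$. Here we used $B\norm{\gamma_\perp}^2\sim\chi^2_{m-\ell}$. Note that $0\le B\le1$ and $\E B=\vartheta$. With $\Omega$ still fixed, we have shown that
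\begin{equation}\label{eq:q}
q\le\Prob\{\Delta\xi\le B\gamma_\perp^\top G\gamma_\perp\}.
\end{equation}

In case (a), write $\xi=g^2+\xi'$ with independent $g\sim N(0,1)$ and $\xi'\sim\chi^2_{\ell-1}$, and realize $\gamma$ as $\gamma_\perp+ge$. The event in~\eqref{eq:q} implies
\[
\Delta\xi'\le B(\gamma_\perp^\top G\gamma_\perp-\Delta g^2)=B\gamma^\top G\gamma .
\]
Since $\E[1/\xi']=1/(\ell-3)$ and $G\preceq T^\top HT$, Markov's inequality gives $q\Delta\le\vartheta\varphi/L$. Put $q'=q$.

In case (b), let $\pi=\Prob\{\xi\ge L+1\}$. When $\xi\ge L+1$, the event in~\eqref{eq:q} implies
\[
\Delta L\le B(\gamma_\perp^\top G\gamma_\perp-\Delta).
\]
The expression in parentheses is the mean of $\gamma^\top G\gamma$ over the component of $\gamma$ along $e$. By Jensen's inequality, its positive part has mean at most $\varphi$. Hence $q\le1-\pi+\pi\vartheta\varphi/(L\Delta)$. Put $q'=(q-1+\pi)_+/\pi$.

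In both cases $q'\in[0,1]$ and $\E q'\ge1-\rho'$. The inequality $q'\Delta\le\vartheta\varphi/L$ holds for every realization, because it is trivial when $q=0$ or $\Delta=0$. Let $F$ be the event that an independent uniform variable on $(0,1)$ is at most $q'$. Then $\Prob(F)=\E q'$ and $\E[\Delta\one_F]=\E[q'\Delta]$, which completes the proof.
\end{proof}

For example, let the columns of $T$ be an orthonormal basis of a $d$-dimensional subspace. Part (a) and Markov's inequality show that $\Omega$ is a $(d,\alpha(1-zd/(s-3)),\rho+\eta)$-OSI whenever $zd<s-3$. Part (b) covers small $s$ and produces the logarithm in $s_*$. From now on we fix $c=10^{-9}$ and $K=10^4$. We have not tried to optimize these values.

\begin{corollary}\label{cor:ridge}
If $z\le c$, then every fixed $T$ satisfies
$\Prob\{\Delta(T)>Kz\norm T_F^2/s_*\}\le10^{-3}\eta$.
\end{corollary}

\begin{proof}
If $\rho=0$, injectivity on a countable dense set of lines gives $H\succeq0$ almost surely, so $\Delta(T)=0$. Otherwise set $\ell=s$ and $L=\max\{s-3,\frac12\log(\eta/\rho)\}$. Since $\rho\le z\eta$, we have $L\ge1$, and so $s_*\le3L+3\le6L$.

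If $L=s-3$, use Proposition~\ref{prop:ridge}(a). If not, use (b). Integrating the normal density over $[\sqrt t,\sqrt t+1]$ gives $\Prob\{\chi_s^2\ge t\}\ge\Prob\{\chi^2_1\ge t\}\ge\frac14\exp(-t)$. In either case, therefore, $\rho'\le11\sqrt{\rho\eta}\le11\sqrt z\,\eta$. By Markov's inequality, the probability in question is at most $(11\sqrt z+6/K)\eta\le10^{-3}\eta$.
\end{proof}

The following standard second-moment argument passes from single directions to a trace without a union bound.

\begin{lemma}\label{lem:avg}
Let $N$ be a random positive semidefinite matrix and let $Y$ be fixed. If $\Prob\{v^\top Nv>x\norm{Yv}^2\}\le p$ for every fixed $v$, then $\Prob\{\tr N>48x\norm Y_F^2\}\le24p$.
\end{lemma}

\begin{proof}
Let $\gamma$ be an independent standard Gaussian vector, and condition on $N$. Since $\E(\gamma^\top N\gamma)^2\le3(\tr N)^2$, the Paley--Zygmund inequality gives $\gamma^\top N\gamma\ge\frac12\tr N$ with probability at least $1/12$. Also, $\norm{Y\gamma}^2>24\norm Y_F^2$ with probability at most $1/24$. Thus, whenever $\tr N>48x\norm Y_F^2$, the event $\gamma^\top N\gamma>x\norm{Y\gamma}^2$ has conditional probability at least $1/24$. Its unconditional probability is at most $p$.
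\end{proof}

All our counterexamples are built by completing a bad random matrix to an isotropic one.

\begin{lemma}\label{lem:mix}
Let $\Omega_0$ be a random matrix with $\E[\Omega_0\Omega_0^\top]\preceq(1+h)I_n$. Suppose that, on each fixed $s$-dimensional subspace, $\Omega_0\Omega_0^\top\succeq I_n$ holds with probability at least $1-\nu$. Let $p,\rho_0\ge0$ satisfy
\[
p+\rho_0<1,\qquad \rho_0+p\nu\le\rho,\qquad ph\le\kappa-\rho+\rho_0 .
\]
Then some $(s,\alpha,\rho)$-OSI equals $\sqrt\alpha\,\Omega_0$, padded with zero columns, on an event of probability $p$, and equals $0$ on a disjoint event of probability $\rho_0$.
\end{lemma}

\begin{proof}
Choose among three cases independently of $\Omega_0$. In the third case, use a square root of
\[
\frac{I_n-p\alpha\,\E[\Omega_0\Omega_0^\top]}{1-p-\rho_0}.
\]
This matrix is at least $\alpha I_n$ because $ph\le\alpha^{-1}-1+\rho_0$. The mixture is isotropic, and it fails to be injective on a given subspace with probability at most $\rho_0+p\nu$.
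\end{proof}

We use two choices of parameters. If $\eta\le1/4$ and $z\le1/2$, the three inequalities hold for
\begin{equation}\label{eq:choice1}
h=z/4,\qquad p=2\eta,\qquad\rho_0=\rho/2,\qquad\nu=\rho/(4\eta),
\end{equation}
and $p>\rho+\eta$. If $\rho>0$ and $h<z$, they hold, for all small enough $\nu>0$, with
\begin{equation}\label{eq:choice2}
p=\eta+2\nu,\qquad\rho_0=\rho-\nu,
\end{equation}
and $p+\rho_0>\rho+\eta$.

\section{Worst-case least squares with OSI}\label{sec:ls}

Let the columns of $Q\in\R^{n\times d}$ be an orthonormal basis of $\range(A)$. Let $y$ be the normalized optimal residual $b-Ax_\star$, with $y=0$ if that residual vanishes. Then $Q^\top y=0$. When $M=I_d+Q^\top HQ$ is invertible, the sketched normal equations give
\begin{equation}\label{eq:ls-excess}
X=\norm u^2,\qquad u=M^{-1}Q^\top Hy .
\end{equation}

\subsection{Counterexamples for sketch-and-solve in every dimension}

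The example in~\cite[Theorem~3.2]{TW} adds a random rank-one matrix to a multiple of $I_2$. We also use a rank-one term, but we place its component in $\range(A)$ along a uniformly random direction. A fixed subspace of dimension $s<d$ sees only part of this direction, so the sketch may shrink it as well.

\begin{theorem}\label{thm:ls-lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\eta\le1/4$ and $z\le1/2$, then $\ELS\ge\min\{z,dz^2\}/64$ for every $s$.
\item If in addition $zd\ge40s_*$, then $\ELS=\infty$.
\item Fix $\alpha$, $\rho>0$, and $\eta$. If $s,d\to\infty$ with $(d/s-1)_+\to\beta_0<\infty$, then $\liminf\ELS\ge z/(4(1-\beta_0z)_+)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n=\max\{s,d+1\}$, $A=[e_1\ \cdots\ e_d]$, $y=e_{d+1}$, and $b=y+Re_1$, with $R$ large. Put $P=AA^\top$ and let $e$ be a uniform unit vector in $\range(A)$. For $a,\mu\ge0$, $h>0$, and $\tau\ge\max\{1,a\}$, let $\Omega_0$ be the square root of
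\begin{equation}\label{eq:S0}
S_0=I_n-P+\tau(P-ee^\top)+a\,ee^\top+ww^\top,\qquad w=\sqrt\mu\,e+\sqrt h\,y .
\end{equation}
If $a+\mu>0$, then~\eqref{eq:ls-excess} shows that every nonzero multiple of $\Omega_0$ has excess
\begin{equation}\label{eq:X0}
X=\frac{\mu h}{(a+\mu)^2}.
\end{equation}
The zero sketch has excess $R^2$. The matrix $\E S_0$ is diagonal, with value $\tau+(a+\mu-\tau)/d$ on $\range(A)$, value $1+h$ on $y$, and value $1$ elsewhere.

For (i), take $\tau=a=1$ and $\mu=\min\{1,dh\}$. Then $S_0\succeq I_n$ and $\E S_0\preceq(1+h)I_n$, while $X\ge\min\{h,dh^2\}/4$. Apply Lemma~\ref{lem:mix} with~\eqref{eq:choice1}.

For (ii) and (iii), take $\tau=1+h$ and $a=\mu=1-\beta h$, where $0\le\beta\le1/h$. Then
\[
\E S_0\preceq\Bigl(1+h+\frac{(2a-1)_+}{d}\Bigr)I_n,
\qquad X=\frac{h}{4(1-\beta h)}\quad\text{if }\beta h<1 .
\]
Fix an $s$-dimensional subspace $W$, and let $\theta$ be the squared length of the projection of $e$ onto $PW$. For $v\in W$,
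\[
v^\top S_0v-\norm v^2\ge h\norm{Pv}^2-h(1+\beta)(e^\top v)^2\ge h\bigl(1-(1+\beta)\theta\bigr)\norm{Pv}^2 .
\]
Thus $S_0\succeq I_n$ on $W$ unless $\theta>1/(1+\beta)$. This exception cannot occur if $\beta=0$. For $s<d$ and $\lambda>1$, the tail bound for random projections in~\cite[Lemma~2.2]{DG} gives
\begin{equation}\label{eq:DG}
\Prob\{\theta\ge\lambda s/d\}\le\exp\bigl(\tfrac s2(1-\lambda+\log\lambda)\bigr)\le\exp\bigl(\tfrac s2-\tfrac{\lambda s}4\bigr).
\end{equation}

In (ii), use~\eqref{eq:choice1} and let $\beta$ increase to $1/h$. Then $a\le1/2$ eventually, and $X\to\infty$. We have $1/(1+\beta)\ge h/(1+h)\ge z/5\ge8s_*/d$. By~\eqref{eq:DG}, the exception has probability at most $\exp(s/2-2s_*)\le\rho/(4\eta)$. So Lemma~\ref{lem:mix} applies.

In (iii), let $x$ be any finite number below the claimed bound. Choose $h<z$ and $\beta<1/h$ with $h/(4(1-\beta h))>x$, where $\beta=0$ if $\beta_0=0$ and $0<\beta<\beta_0$ otherwise. In the latter case, the first bound in~\eqref{eq:DG} with $\lambda=d/((1+\beta)s)\to(1+\beta_0)/(1+\beta)>1$ shows that the probability of the exception tends to zero. Fix $h'\in(h,z)$. For large $s$ and $d$, Lemma~\ref{lem:mix} applies with $h'$ in place of $h$ and with~\eqref{eq:choice2}. If $R^2>x$, then $\Prob\{X>x\}\ge p+\rho_0>\rho+\eta$.
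\end{proof}

Part (iii) applies to the convention $\rho=1/20$ of~\cite{CEMT}. Even for $\alpha=1$, and however large $s$ is, the excess can exceed $1/76$ with probability arbitrarily close to one when $d$ is large. For these values of $\alpha$ and $\rho$, the example in~\cite[Theorem~3.1]{TW} is exact with probability $19/20$.

\subsection{No extra dimension is needed for relative error}

Suppose that $M$ is invertible. The vector $\Omega^\top Qu$ is the orthogonal projection of $\Omega^\top y$ onto $\range(\Omega^\top Q)$. Reflections preserve length, so $\norm{\Omega^\top(y-2Qu)}=\norm{\Omega^\top y}$. Since $\norm{y-2Qu}^2=\norm y^2+4X$, we get
\begin{equation}\label{eq:reflect}
(y-2Qu)^\top H(y-2Qu)=y^\top Hy-4X .
\end{equation}
Injectivity on $\operatorname{span}(\range(A),b)$ makes the left side nonnegative, which recovers the deterministic bound behind~\cite[Proposition~3.3]{TW}. The regularized bound~\eqref{eq:Delta} serves almost as well.

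\begin{theorem}\label{thm:ls-upper}
There is an absolute constant $C$ such that, if $z\le c\min\{1,s_*/d\}$, then
\[
\Prob\{M\text{ is invertible and }X\le C\min\{z,dz^2\}\}\ge1-\eta/25 .
\]
\end{theorem}

\begin{proof}
Put $T=[\,Q/\sqrt d\ \ y\,]$ and $\delta=2Kz/s_*$. Then $\norm T_F^2\le2$ and $d\delta\le1/2$. By Corollary~\ref{cor:ridge}, $\Delta(T)\le\delta$ except with probability $10^{-3}\eta$. On this event $M\succeq\frac12I_d$, and~\eqref{eq:reflect} gives
\[
y^\top Hy-4X\ge-\delta(4dX+1)\ge-2X-\delta .
\]
By~\eqref{eq:pos}, $y^\top Hy\le Kz$ except with probability $\eta/K$. When both events hold, $X\le\frac32Kz$.

For the other bound, put $g=Q^\top Hy$, so that $X\le4\norm g^2$ when $M\succeq\frac12I_d$. For a fixed unit vector $v\in\R^d$,
\[
4v^\top g=(Qv+y)^\top H(Qv+y)-(Qv-y)^\top H(Qv-y).
\]
Hence $\E|v^\top g|\le2\kappa$ by~\eqref{eq:pos}, and $\Prob\{|v^\top g|>2Kz\}\le\eta/K$. Lemma~\ref{lem:avg} with $N=gg^\top$ and $Y=I_d$ gives $\norm g^2\le192K^2dz^2$ except with probability $24\eta/K$. The three exceptional probabilities sum to less than $\eta/25$.
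\end{proof}

The same rate holds in the Frobenius norm for any number of right-hand sides, which is the setting of~\cite[Problem~5.1]{Simons}. To see this, let $Y$ be the optimal residual matrix scaled to $\norm Y_F=1$. When $M$ is invertible, the excess is the trace of $N=Y^\top HQM^{-2}Q^\top HY$; put $N=0$ otherwise. Apply Theorem~\ref{thm:ls-upper} to each right-hand side $Yv$ and then use Lemma~\ref{lem:avg}. The excess is at most $48C\min\{z,dz^2\}$ with probability at least $1-\eta$.

Keeping the residual direction inside the test subspace gives a bound with the correct constant.

\begin{proposition}\label{prop:ls-sharp}
Let $s\ge5$. Put $\beta=\frac{d(d-s+1)}{(d-1)(s-4)}$ if $s\le d$, and $\beta=0$ if $s>d$. For every $x>0$,
\[
\Prob\{X>x\}\le\rho+\kappa\Bigl(\beta+\frac1{4x}\Bigr).
\]
In particular, $\ELS\le z/(4(1-\beta z))$ whenever $\beta z<1$.
\end{proposition}

\begin{proof}
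Let $\Delta=\Delta(\operatorname{span}(y),Q)$. Proposition~\ref{prop:ridge}(a) with $\ell=s-1$ gives an event $F$ with $\Prob(F)\ge1-\rho$ and $\E[\Delta\one_F]\le\beta\kappa$. By~\eqref{eq:pos} and Markov's inequality,
\[
\Delta+\frac{(y^\top Hy)_+}{4x}<1
\]
holds except with probability $\rho+\kappa(\beta+1/(4x))$. When it holds, $M\succeq(1-\Delta)I_d$ is invertible. The left side of~\eqref{eq:reflect} is at least $-4\Delta X$, so
$4(1-\Delta)X\le y^\top Hy<4(1-\Delta)x$.
\end{proof}

For $s=d$ we have $\beta=O(1/d)$, so the cost of dropping the extra dimension vanishes as $d$ grows. In the limit~\eqref{eq:lim-ls} we have $\beta\to\beta_0$. Theorems~\ref{thm:ls-lower} and~\ref{thm:ls-upper} and Proposition~\ref{prop:ls-sharp} therefore give our first main result.

\begin{corollary}\label{cor:ls}
Let $\eta\le1/4$. Then $\ELS\asymp\min\{z,dz^2\}$ if $z\le c\min\{1,s_*/d\}$, and $\ELS=\infty$ if $40s_*/d\le z\le1/2$. Moreover, the limit~\eqref{eq:lim-ls} holds for all fixed $\alpha$, $\rho>0$, and $\eta\in(0,1-\rho)$.
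\end{corollary}

\section{Worst-case randomized SVD with OSI}\label{sec:svd}

Sketch-and-solve depends on how the columns of $\Omega$ are weighted, and~\eqref{eq:S0} exploits this. The randomized SVD depends only on $\range(\Omega)$, so it can ignore an overweighted column. This is the source of its better rate.

\subsection{Counterexamples for randomized SVD at every rank}

We use a matrix with very large leading singular values and a long flat tail. This is also the hard instance in the sharp analysis of Epperly and Webber~\cite{EW}. Our sketch reaches some leading directions only through columns that are contaminated by the tail.

\begin{theorem}\label{thm:svd-lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\eta\le1/4$ and $z\le\min\{1/2,s_*/r\}$, then $\ESVD\ge rz^2/(900s_*)$.
\item If $\eta\le1/4$ and $40s_*/r\le z\le1/2$, then $\ESVD=\infty$.
\item Fix $\alpha$, $\rho>0$, and $\eta$. If $s/r\to\infty$, then $\liminf(s/r)\ESVD\ge z^2/(1+z)$.
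\end{enumerate}
\end{theorem}

\begin{proof}
Fix $h>0$, $\nu\in(0,1)$, and an integer $1\le j\le r$. Set
\[
\lambda=rh/j,\qquad D=\sqrt j+\sqrt s+\sqrt{2\log(3/\nu)} .
\]
Choose $\sigma>0$ with $\sigma^2(j+D^2/\lambda)<h$, and put $t^2=1+h-j\sigma^2$. Then $t^2>1+\sigma^2D^2/\lambda$.

We work in $\R^r\oplus\R^m$, and we choose $k_0$, $m$, and $R$ large, in this order. Let $J$ be a uniform $j$-subset of $\{1,\dots,r\}$. Independently, let $(f_i)_{i\in J}$ and $f_1',\dots,f_{k_0}'$ together form a uniform orthonormal frame in $\R^m$. Write $O_1$ and $O_2$ for the matrices with these two groups as columns. Let $\Omega_0$ have the columns
\[
\begin{bmatrix}e_i\\0\end{bmatrix}\ (i\notin J),\qquad
\begin{bmatrix}\sqrt{1+\lambda}\,e_i\\ \sigma\sqrt m\,f_i\end{bmatrix}\ (i\in J),\qquad
\begin{bmatrix}0\\ t\sqrt{m/k_0}\,f_l'\end{bmatrix}\ (1\le l\le k_0).
\]
Since $1+j\lambda/r=j\sigma^2+t^2=1+h$, we have $\E[\Omega_0\Omega_0^\top]=(1+h)I$.

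Next we check injectivity. For real $a$ and $g$, we have $(\sqrt{1+\lambda}\,a+g)^2-a^2\ge-g^2/\lambda$. So every $v=(v_1,v_2)\in\R^r\oplus\R^m$ satisfies
\begin{equation}\label{eq:svd-inj}
\norm{\Omega_0^\top v}^2-\norm v^2\ge\frac{t^2m}{k_0}\norm{O_2^\top v_2}^2-\frac{\sigma^2m}{\lambda}\norm{O_1^\top v_2}^2-\norm{v_2}^2 .
\end{equation}
As $v$ ranges over a fixed $s$-dimensional subspace, $v_2$ stays in the range of a fixed $V\in\R^{m\times s}$ with orthonormal columns. The laws of $\sqrt m\,O_1^\top V$ and $\sqrt m\,O_2^\top V$ do not depend on $V$. As $m\to\infty$, they converge to those of standard Gaussian matrices $\Gamma_1\in\R^{j\times s}$ and $\Gamma_2\in\R^{k_0\times s}$. The bound $\Prob\{\norm{\Gamma_1}\ge\sqrt j+\sqrt s+x\}\le\exp(-x^2/2)$ from~\cite[Theorem~II.13]{DS} gives $\Prob\{\norm{\Gamma_1}\ge D\}\le\nu/3$. By the law of large numbers, we can choose $k_0$ so that
\[
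\Prob\{t^2\lambda_{\min}(\Gamma_2^\top\Gamma_2)/k_0\le1+\sigma^2D^2/\lambda\}\le\nu/3 .
\]
Hence, for all large $m$, the right side of~\eqref{eq:svd-inj} is nonnegative on the subspace with probability at least $1-\nu$. So $\Omega_0$ satisfies the hypotheses of Lemma~\ref{lem:mix}.

Take $A=\diag(RI_r,m^{-1/2}I_m)$ with $R\ge1$, so that $\norm{A-A_r}_F=1$. The columns of $A\Omega_0$ are orthogonal. Subtracting from $\norm A_F^2=rR^2+1$ the squared norm captured by each column shows that any nonzero multiple of $\Omega_0$ gives
\begin{align*}
\norm{A-\widetilde A}_F^2
&=rR^2+1-(r-j)R^2-j\,\frac{R^4(1+\lambda)+\sigma^2/m}{R^2(1+\lambda)+\sigma^2}-\frac{k_0}m\\
&=1-\frac{k_0}m+\frac{j\sigma^2(R^2-1/m)}{R^2(1+\lambda)+\sigma^2}.
\end{align*}
This tends to $1+j\sigma^2/(1+\lambda)$ as $m,R\to\infty$. Letting $\sigma$ approach its upper limit, we can make the excess larger than any prescribed number below
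\begin{equation}\label{eq:svd-value}
\frac{rh^2}{(D^2+rh)(1+rh/j)} .
\end{equation}
The zero sketch has excess $rR^2$, which is also larger when $R$ is large.

Part (i) is trivial if $\rho=0$. Otherwise use~\eqref{eq:choice1} and $j=\min\{r,\lceil s_*\rceil\}$. Then
\[
D^2\le3\bigl(j+s+2\log(12\eta/\rho)\bigr)\le27s_*,\qquad rh\le s_*,\qquad rh/j\le1 .
\]
So~\eqref{eq:svd-value} is at least $rz^2/(896s_*)$.

For (iii), fix $h<z$, use~\eqref{eq:choice2} with a fixed $\nu$, and take $j=r$. Then $(D^2+rh)/s\to1$, so $\liminf(s/r)\ESVD\ge h^2/(1+h)$. Let $h$ increase to $z$.

For (ii), use instead the sketch from the proof of Theorem~\ref{thm:ls-lower}(ii), with $d=r$ and $\beta=1/h$. The verification of the OSI property there includes this value of $\beta$. Now $a=\mu=0$, so $\Omega_0^\top e=0$. For $A=\diag(I_r,\sigma)$ with $0<\sigma<1$, the vector $e$ is orthogonal to $\range(A\Omega_0)$. Thus $\norm{A-\widetilde A}_F\ge\norm{A^\top e}=1$ with probability at least $2\eta$, while $\norm{A-A_r}_F=\sigma$ is arbitrarily small.
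\end{proof}

\subsection{Reweighting the sketch gives quadratic relative error}

Let $Q\in\R^{n\times r}$ hold the leading right singular vectors of $A$, and put $\tau=\norm{A-A_r}_F$. The singular value decomposition gives
\[
A=AQQ^\top+\tau U_2Y^\top,\qquad Q^\top Y=0,\qquad\norm Y_F=1,
\]
where $U_2$ has orthonormal columns. If $\tau=0$, take $Y=0$ instead. Set
\[
\Phi=\alpha^{-1/2}\Omega^\top Q,\qquad\Psi=\alpha^{-1/2}\Omega^\top Y,\qquad M=\Phi^\top\Phi=I_r+Q^\top HQ .
\]
For $\delta>0$, define
\[
M_\delta=\Phi^\top(I_k+\delta^{-1}\Psi\Psi^\top)^{-1}\Phi\preceq M .
\]
The ridge regression identity $v^\top M_\delta v=\min_w\bigl(\norm{\Phi v+\Psi w}^2+\delta\norm w^2\bigr)$ and the inequality $\norm{Qv+Yw}\ge\norm v$ give
\begin{equation}\label{eq:Mdelta}
v^\top M_\delta v\ge\norm v^2+\inf_w\Bigl[(Qv+Yw)^\top H(Qv+Yw)+\delta\norm w^2\Bigr].
\end{equation}

The usual bound~\cite[Theorem~9.1]{HMT}, on which~\cite{TW} relies, uses the pseudoinverse of $\Phi^\top$. Any right inverse may be used, and we choose one that avoids the directions where $\Psi$ is large.

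\begin{lemma}\label{lem:det}
If $M$ is invertible, then $X\le\delta\tr(M_\delta^{-1}-M^{-1})$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Let $Z=(I_k+\delta^{-1}\Psi\Psi^\top)^{-1}\Phi M_\delta^{-1}$, so that $\Phi^\top Z=I_r$. Then
\[
A-\alpha^{-1/2}A\Omega ZQ^\top=\tau U_2(Y^\top-\Psi^\top ZQ^\top).
\]
The matrix $\widetilde A$ is the best approximation to $A$ with columns in $\range(A\Omega)$, and $Q^\top Y=0$. Hence $X\le\norm{\Psi^\top Z}_F^2$. Taking the trace of $Z^\top(I_k+\delta^{-1}\Psi\Psi^\top)Z=M_\delta^{-1}$ yields
\[
\norm{\Psi^\top Z}_F^2=\delta\bigl(\tr M_\delta^{-1}-\norm Z_F^2\bigr).
\]
Finally, the pseudoinverse is the right inverse of least Frobenius norm, so $\norm Z_F^2\ge\tr M^{-1}$.
\end{proof}

We now show that both factors in Lemma~\ref{lem:det} are small. The matrix $[\,Q/\sqrt r\ \ Y\,]$, which gives the head and the tail equal weight, is familiar from analyses under two-sided hypotheses~\cite{CEMMP,CNW}. By~\eqref{eq:Mdelta},
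\begin{equation}\label{eq:headtail}
\Delta([\,Q/\sqrt r\ \ Y\,])\le\delta\quad\Longrightarrow\quad M\succeq M_\delta\succeq(1-r\delta)I_r .
\end{equation}

\begin{theorem}\label{thm:svd-upper}
There is an absolute constant $C$ such that, if $z\le c\min\{1,s_*/r\}$, then
\[
\Prob\Bigl\{\norm{A-\widetilde A}_F^2\le\Bigl(1+C\,\frac r{s_*}\,z^2\Bigr)\norm{A-A_r}_F^2\Bigr\}\ge1-\eta/25 .
\]
\end{theorem}

\begin{proof}
If $\rho=0$, then $H\succeq0$ almost surely, so $\Omega$ has rank $n$ and $\widetilde A=A$. Otherwise put $\delta=2Kz/s_*$, so that $r\delta\le1/2$. By Corollary~\ref{cor:ridge} and~\eqref{eq:headtail}, $M_\delta\succeq\frac12I_r$ except with probability $10^{-3}\eta$. On this event, Lemma~\ref{lem:det} and the convexity of $N\mapsto\tr N^{-1}$ give
\begin{equation}\label{eq:convex}
X\le\delta\tr\bigl(M_\delta^{-2}(M-M_\delta)\bigr)\le4\delta\tr(M-M_\delta).
\end{equation}

Fix a unit vector $v\in\R^r$. Corollary~\ref{cor:ridge} with $T=[\,Qv\ \ Y\,]$ and~\eqref{eq:Mdelta} show that $v^\top M_\delta v\ge1-\delta\ge1-2Kz$, except with probability $10^{-3}\eta$. By~\eqref{eq:pos}, $v^\top Mv\le1+Kz$ except with probability $\eta/K$. Therefore
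\[
\Prob\{v^\top(M-M_\delta)v>3Kz\}\le0.0011\,\eta .
\]
By Lemma~\ref{lem:avg}, $\tr(M-M_\delta)\le144Krz$ except with probability $0.0264\,\eta$. Substituting into~\eqref{eq:convex} proves the claim with $C=1152K^2$.
\end{proof}

Theorem~\ref{thm:svd-upper} has the right order for every $s$, but its constants are large. The next result has small explicit constants, and its second part places no restriction on $z$.

\begin{proposition}\label{prop:svd-sharp}
Each of the following three inequalities holds with probability at least $1-\rho-\eta$.
\begin{enumerate}[label=(\roman*)]
\item If $s\ge4$ and $\zeta=(1+\frac{2r}{s-3})z<1$, then $X\le\zeta^2/(1-\zeta)$.
\item If $s\ge r+4$, then
\[
X\le\frac{r}{s-r-3}\cdot\frac{z^2}{1+z},
\qquad\qquad
\norm{A-\widetilde A}^2\le\frac{z}{s-r-3}\,\norm{A-A_r}_F^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h=(r^{-1}\tr M-1)_+$. Applying~\eqref{eq:pos} to the columns of $Q$ gives $\E h\le\kappa$. If $M$ is invertible, the inequality between the arithmetic and harmonic means gives $\tr M^{-1}\ge r/(1+h)$.

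For (i), put $g=r\Delta([\,Q/\sqrt r\ \ Y\,])$. Proposition~\ref{prop:ridge}(a) with $\ell=s$ gives an event $F$ with $\Prob(F)\ge1-\rho$ and $\E[(g+h)\one_F]\le\zeta\eta$. So $g+h\le\zeta$ with probability at least $1-\rho-\eta$. On this event, use~\eqref{eq:headtail} and Lemma~\ref{lem:det}, and let $\delta$ decrease to $g/r$. This gives
\[
X\le g\Bigl(\frac1{1-g}-\frac1{1+h}\Bigr)\le\frac{g(g+h)}{1-g}\le\frac{\zeta^2}{1-\zeta}.
\]

For (ii), put $\Delta=\Delta(\range(Q),Y)$ and $g=(s-r-3)\Delta$. Proposition~\ref{prop:ridge}(a) with $\ell=s-r$ gives an event $F$ with $\Prob(F)\ge1-\rho$ and $\E[g\one_F]\le\kappa$. If $\Delta<\delta<\infty$, then $M\succeq M_\delta\succeq I_r$ by~\eqref{eq:Mdelta}. Letting $\delta$ decrease to $\Delta$ in Lemma~\ref{lem:det}, we obtain, whenever $\Delta<\infty$,
\[
X\le\frac r{s-r-3}\cdot\frac{gh}{1+h}.
\]
By Markov's inequality, $(1+z)g+h\le z(2+z)$ with probability at least $1-\rho-\eta$. On this event,
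\[
(1+z)gh\le h(2z+z^2-h)=z^2(1+h)-(h-z)^2\le z^2(1+h),
\]
which proves the bound on $X$.

For the spectral norm, let $v$ be a unit vector orthogonal to $\range(A\Omega)$. Then $A^\top v=u+Yw$, with $u\in\range(Q)$ and $w=\tau U_2^\top v$. Since $\Omega^\top A^\top v=0$, inequality~\eqref{eq:Delta} gives, when $\Delta<\infty$,
\[
-\norm{A^\top v}^2=(A^\top v)^\top H(A^\top v)\ge-\Delta\tau^2 .
\]
Maximizing over $v$ shows that $\norm{A-\widetilde A}^2\le\Delta\tau^2$. Finally, $g\le z$ with probability at least $1-\rho-\eta$.
\end{proof}

Theorems~\ref{thm:svd-lower} and~\ref{thm:svd-upper} and Proposition~\ref{prop:svd-sharp}(ii) give our second main result.

\begin{corollary}\label{cor:svd}
Let $\eta\le1/4$. Then $\ESVD\asymp rz^2/s_*$ if $z\le c\min\{1,s_*/r\}$, and $\ESVD=\infty$ if $40s_*/r\le z\le1/2$. Moreover, the limit~\eqref{eq:lim-svd} holds for all fixed $\alpha$, $\rho>0$, and $\eta\in(0,1-\rho)$.
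\end{corollary}

By Proposition~\ref{prop:svd-sharp}(ii), every OSI construction with constant $\alpha$ and $\rho$ gives relative error $\eps$ for the randomized SVD once $s$ is a large enough multiple of $r/\eps$. For instance, Beretta et al.~\cite[Theorem~1.1]{SparseStack} prove that a SparseStack with $O(s)$ columns and $O(\sqrt{\log s})$ nonzeros per row is an $(s,\alpha,1/20)$-OSI for an absolute constant $\alpha$. Hence $O(r/\eps)$ columns and $O(\sqrt{\log(2r/\eps)})$ nonzeros per row give
\[
\norm{A-\widetilde A}_F^2\le(1+\eps)\norm{A-A_r}_F^2
\qquad\text{and}\qquad
\norm{A-\widetilde A}^2\le\frac\eps r\norm{A-A_r}_F^2
\]
together, with probability at least $4/5$, for $0<\eps\le1$. Theorem~\ref{thm:ls-lower} shows that the OSI property allows no such deduction for least squares.

\section{Conclusion}

In the small-distortion regime, the worst-case excess of an OSI has order $\min\{z,dz^2\}$ for sketch-and-solve and $rz^2/s_*$ for the randomized SVD. The guarantees need no hypothesis beyond the definition, because injectivity on every fixed subspace already gives a regularized lower bound in the residual and tail directions. Our counterexamples leave the number of columns of the sketch unrestricted, as the definition does. We have not determined the worst case under a constraint on that number, or the exact limiting constant for the randomized SVD when $s/r$ stays bounded.

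\end{document}
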